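# The Dimension-Dependent Minimax Rate of Single Loop Tracking under Distributional Drift and Unbounded Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how closely the moving minimizer of a strongly convex stochastic objective on $\mathbb R^d$ can be followed with one gradient per round. This is the task of the lower-level variable in a single-loop bilevel algorithm. The standard guarantee, for stochastic gradient descent (SGD), is linear in the condition number $\kappa$. We propose the PAth-CEntroid tracker (PACE), which queries the mean of a log-concave distribution over trajectories of the minimizer. With strong convexity $\mu$, drift $\Delta$ and noise $\sigma$, its error over $T$ rounds is, with probability $1-\delta$, at most a constant times

$$\Big(\frac{\sigma^2\Delta\log(T/\delta)}{\mu^2}\Big)^{1/3}+\min\Big\{\kappa\Delta,\ \sqrt{\kappa d}\,\Delta+(\kappa d)^{1/4}\sqrt{\sigma\Delta/\mu}\Big\}.$$

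For $d\gtrsim\log\kappa$ and long horizons, we prove a matching lower bound against all randomized algorithms. We also show that $(L_0,L_1)$-smoothness creates a critical drift $\Delta\asymp 1/(L_1\sqrt\kappa)$. With exact gradients, the optimal deterministic error is $\Theta(\sqrt{\kappa\min\{d,\kappa\}}\,\Delta)$ below it and exponential in $L_1\sqrt d\,\Delta$ above it, for every $d\ge2$.

## 1 Introduction

Bilevel optimization underlies meta-learning, hyperparameter tuning and data reweighting. It takes the form

$$\min_x f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^d}g(x,y).$$

A single-loop method updates $x$ and $y$ together. The lower-level variable therefore receives one stochastic gradient of $g(x_t,\cdot)$ before that objective is replaced. Gong, Hao and Liu (2024a) based the analysis of their algorithm SLIP on this observation. Their normalized upper-level step moves $y^*(x_t)$ by at most a known amount $\Delta$, so the lower level becomes stochastic optimization under distributional drift (Cutler et al., 2023). Up to logarithms, tuned SGD then has error

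$$(\sigma^2\Delta/\mu^2)^{1/3}+\kappa\Delta. \tag{1}$$

This error limits how fast the upper level may move.

Two features of the motivating applications are missing from (1). The variable $y$ is often a weakly regularized last layer, so its dimension can be smaller than its condition number. Also, unbounded smoothness is allowed only at the upper level. We ask what the best possible tracking error is in dimension $d$, and what happens when the tracked objective itself has unbounded smoothness.

There are two difficulties. First, only the minimizer is assumed to move slowly. The curvature may change completely between rounds, so there is no fixed Hessian to learn. Second, cutting-plane methods, the usual way to exploit a small dimension, need about $d$ cuts to make progress. By then the oldest cut is out of date by $d\Delta$, and with noise no cut is exactly valid.

We address both by cutting the space of *trajectories*. A gradient from round $t$ constrains only the position at time $t$, so it never goes out of date. Our contributions are as follows.

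- We design PACE and prove a high-probability bound that improves (1) by a factor of up to $\sqrt{\kappa/d}$. It allows $(L_0,L_1)$-smooth losses and drift that reacts to the algorithm.
- We prove a matching lower bound for $d\gtrsim\log\kappa$. This gives the minimax error up to absolute constants, jointly in $d,\kappa,\sigma,\Delta,T$ and $\delta$. It has four regimes, and SGD is suboptimal in two of them.
- For exact gradients and all $d\ge2$, we locate the critical drift under unbounded smoothness. Above it, no deterministic algorithm has a dimension-free guarantee.

Appendix A compares these results with earlier ones.

## 2 Related Work

**Bilevel Optimization.** Ghadimi and Wang (2018) gave non-asymptotic guarantees for strongly convex lower levels. Hao et al. (2024) treated an unbounded smooth upper level with nested loops, and Gong et al. (2024a) did so with a single loop. Gong et al. (2024b) added lower-level Nesterov momentum. Their drift lemma covers isotropic quadratics, and they return to inner loops for general objectives. Recent lower bounds (Chen et al., 2025; Gu et al., 2026; Pan and Yang, 2026) concern the total cost of reaching stationarity when $x$ may be held fixed.

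**Unbounded Smoothness.** Zhang et al. (2020) introduced $(L_0,L_1)$-smoothness and showed how clipping and normalization handle it for static objectives. We use both devices.

**Stochastic Optimization under Distributional Drift.** The closest works are Cutler et al. (2023), who proved (1), and Madden et al. (2021). The latter show that $\kappa\Delta$ is tight for gradient descent. They also prove an $\Omega(\sqrt\kappa\Delta)$ bound for span methods in infinite dimension, attain it by repeatedly querying an old objective, and leave finite dimension open. Our model forbids queries to old objectives. Later work studies momentum (Sahu et al., 2026), smooth drift (Tyurin et al., 2026) and affine fixed points (Khodadadian, 2026). Guille-Escuret et al. (2022) show that gradient descent is optimal in high dimension when gradients are constrained only relative to the minimizer. That is the static counterpart of our case $d\ge\kappa$. To our knowledge, the dimension-dependent rates and the critical drift are new.

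**Cutting Planes and Bayesian Prediction.** Querying a centroid goes back to Levin (1965) and Newman (1965). Lemma 4.4 is a soft version of Grünbaum's (1960) inequality. Bounding a Gaussian marginal likelihood by a norm plus a log-determinant follows Kakade et al. (2005). Moroshko et al. (2015) use a related Kalman-type method for drifting regression.

## 3 Preliminaries, Notations and Problem Setup

Norms are Euclidean, $x_\pm=\max\{\pm x,0\}$, and $\mathbf 1_i$ is the $i$-th basis vector. The letters $c,C$ denote positive absolute constants. We fix $\delta\in(0,1/2]$ and write $\ell=\log(T/\delta)$.

In round $t\ge1$ the algorithm chooses $y_t\in\mathbb R^d$. The environment, knowing $y_t$ and the past, chooses a distribution $\mathcal D_t$ over losses. A loss $G_t\sim\mathcal D_t$ is drawn, and the algorithm observes only $\nabla G_t(y_t)$. Let $y_t^*$ minimize the expected loss under $\mathcal D_t$. Let $\mathcal F_t$ contain everything determined before $G_t$ is drawn.

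**Assumption 3.1.** Every $G_t$ is *admissible*: it is twice continuously differentiable, and $\mu I\preceq\nabla^2G_t(y)\preceq(L_0+L_1\|\nabla G_t(y)\|)I$ for all $y$. Here $L_1\ge0$ and $\kappa:=L_0/\mu\ge2$.

**Assumption 3.2.** $y_0^*=0$, and $\|y_t^*-y_{t-1}^*\|\le\Delta$ for all $t\ge1$.

**Remark:** Reactive drift is allowed by Cutler et al. (2023). It also arises in bilevel optimization, where $x_t$ depends on earlier lower-level samples. Our upper bounds need $y_0^*$ only up to the target accuracy, which a warm start provides.

**Assumption 3.3.** The noise at the minimizer, $\xi_t=\nabla G_t(y_t^*)$, satisfies $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\mathbb E[\exp(\|\xi_t\|^2/\sigma^2)\mid\mathcal F_t]\le\exp(1)$. If $\sigma=0$, then $\xi_t=0$.

**Remark:** The model includes $\ell_2$-regularized smooth convex sample losses. It also includes additive noise on a smooth objective $g_t$, as in Gong et al. (2024a), by taking $G_t=g_t+\langle\xi_t,\cdot\rangle$.

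The *minimax radius* $R^\star$ is the infimum of all $R$ for which some randomized algorithm ensures, in every such environment,

$$\Pr\Big(\max_{t\le T}\|y_t-y_t^*\|\le R\Big)\ge1-\delta .$$

For exact gradients we define $R^\star_{\det}=\inf\sup\sup_{t}\|y_t-y_t^*\|$. The infimum is over deterministic algorithms, and the first supremum is over fixed sequences of admissible functions obeying Assumption 3.2.

## 4 Algorithm and Theoretical Analysis

### 4.1 Main Challenges and Algorithm Design

**Main Challenges.** An exact gradient $v$ at $y$ places the minimizer in a half-space, with *margin* $\langle v,y-y^*\rangle/\|v\|$. At distance $R$ the margin can be as small as $R/\sqrt\kappa$. Relaxing each cut by the accumulated drift would require a margin of order $d\Delta$. We need to show that $\sqrt d\,\Delta$ suffices. A Kalman filter suggests this scale, but it treats observations as approximate equalities. Our observations are inequalities whose slack is unobserved and may be large.

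**Algorithm Design.** Given a center $o$, a scale $b$ and a period $N$, PACE models the trajectory by

$$u_t=o+bZ_0+\frac b{\sqrt N}\sum_{i=1}^tZ_i,\qquad Z_0,\dots,Z_N\ \text{independent }\mathcal N(0,I_d). \tag{2}$$

It reweights trajectories with the one-sided score

$$\psi(x)=\tfrac12\big(\theta^2-(\theta-x)_+^2\big),$$

where $\theta$ is the absolute constant of Lemma 4.4. This function is concave, nondecreasing and 1-smooth, with $\psi(0)=0$ and $\psi(x)\ge\theta x-x^2/2$.

> **Algorithm 1: PAth-CEntroid tracker (PACE)**
>
> **Input:** $R$, $b$, and a rescaling map $\mathcal A$. Set $N=\lfloor R/(4\Delta)\rfloor$, $o=0$ and $\Lambda_0\equiv1$.
>
> In round $t=1,\dots,N$ of the current period:
>
> 1. Compute $m_t=\mathbb E_Z[u_t\Lambda_{t-1}]/\mathbb E_Z[\Lambda_{t-1}]$.
> 2. Query $y_t$, the projection of $m_t$ onto the ball $B(o,2R)$.
> 3. If $y_t=m_t$ (a *regular* round), set $v_t=\nabla G_t(y_t)$. Otherwise set $v_t=\mu(m_t-o)$.
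> 4. Set $a_t=\mathcal A(v_t)$ and $\Lambda_t=\Lambda_{t-1}\exp\psi(\langle a_t,m_t-u_t\rangle)$.
>
> After round $N$, replace $o$ by $\frac1N\sum_ty_t$, reset the weights, and start a new period.

Every round uses one gradient of the current objective, and the reset uses none.

### 4.2 Main Results

#### 4.2.1 High Probability Guarantees

For a target radius $R$, put

$$n=1+\frac{\sigma^2}{\mu^2R^2},\qquad \kappa_R=\kappa+n(1+L_1^2R^2).$$

**Theorem 4.1.** *Suppose Assumptions 3.1–3.3 hold and*

$$\frac R\Delta\ge C\Big(\frac{\sigma^2\ell}{\mu^2R^2}+\min\big\{\kappa_R,\sqrt{\kappa_R\,d\,n}\big\}\Big). \tag{3}$$

*With the scale and clipping map in (D.1), PACE satisfies $\max_{t\le T}\|y_t-y_t^*\|\le4R$ with probability at least $1-\delta$.*

**Remark:** If $y^*(\cdot)$ is $l$-Lipschitz and the upper level takes steps of length at most $\eta$, the theorem applies with $\Delta=l\eta$. It then controls the lower-level error, as Lemma 4.4 of Gong et al. (2024a) does. The upper-level sequence may be adaptive and the lower level may have unbounded smoothness. It does not change the $\epsilon^{-4}$ exponent of stochastic bilevel optimization.

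**Theorem 4.2 (Minimax rate).** *Let*

$$\mathcal R=\Big(\frac{\sigma^2\Delta\ell}{\mu^2}\Big)^{1/3}+\min\Big\{\kappa\Delta,\ \sqrt{\kappa d}\,\Delta+(\kappa d)^{1/4}\sqrt{\frac{\sigma\Delta}\mu}\Big\}.$$

*(i) If $L_1\mathcal R\le c$, in particular if $L_1=0$, then $R^\star\le C\mathcal R$.*

*(ii) If $d\ge C\log\kappa$ and $T\ge C(\mathcal R/\Delta)^2$, then $R^\star\ge c\mathcal R$, even for quadratic losses.*

**Remark:** For $d\le\kappa$, ignoring $\ell$, the regimes depend on $s=\sigma/(\mu\Delta)$ as follows.

| Range of $s$ | $R^\star/\Delta$ | SGD |
|---|---|---|
| $s\le\sqrt{\kappa d}$ | $\sqrt{\kappa d}$ | $\kappa$ |
| $\sqrt{\kappa d}\le s\le\kappa^{3/2}/\sqrt d$ | $(\kappa d)^{1/4}\sqrt s$ | $\kappa$ |
| $\kappa^{3/2}/\sqrt d\le s\le\kappa^{3/2}$ | $\kappa$ | $\kappa$ |
| $s\ge\kappa^{3/2}$ | $s^{2/3}$ | $s^{2/3}$ |

The hard instances change their curvature in every round. They do not rule out gains from extra structure, such as joint smoothness of $g$ in $(x,y)$. The instance for the mixed term also correlates a sample's noise with its curvature, which Assumption 3.3 permits. The cube-root term and the term $\min\{\kappa,\sqrt{\kappa d}\}\Delta$ need no such correlation.

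#### 4.2.2 The Critical Drift under Unbounded Smoothness

**Theorem 4.3.** *Let $d\ge2$ and let gradients be exact.*

*(i) If $L_1\sqrt\kappa\,\Delta\le c$, then $R^\star_{\det}=\Theta\big(\sqrt{\kappa\min\{d,\kappa\}}\,\Delta\big)$.*

*(ii) If $L_1\sqrt\kappa\,\Delta\ge C$, then*

$$c\sqrt{\kappa d}\,\Delta\exp(cL_1\sqrt d\,\Delta)\le R^\star_{\det}\le C\sqrt{\kappa d}\,\Delta\exp(CL_1\sqrt d\,\Delta).$$

*The upper bound in (ii) holds for every $\Delta$.*

**Remark:** When $d\gg\kappa$, increasing the drift by a constant factor across the threshold multiplies the optimal error by $\exp(\Theta(\sqrt{d/\kappa}))$. In every fixed dimension the error nevertheless stays finite.

### 4.3 Proof Sketch

The first lemma shows that the total weight $\mathbb E_Z\Lambda_t$ cannot increase, whatever the feedback is.

**Lemma 4.4.** *There is an absolute $\theta\in(0,1)$ with the following property. If a real log-concave variable $S$ has $|\mathbb ES|\le\gamma(\mathbb ES^2)^{1/2}$ with $0\le\gamma\le\theta$, then $\mathbb E\exp\psi(S)\le1+\gamma^2$.*

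A lower bound on the weight near the true trajectory gives our main tool.

**Lemma 4.5.** *For any feedback vectors $a_1,\dots,a_N$ and any path $w_0,\dots,w_N$, with $\Xi=b^2\sum_t\|a_t\|^2$,*

$$\sum_{t=1}^N\psi(\langle a_t,m_t-w_t\rangle)\le\frac{\|w_0-o\|^2+N\sum_t\|w_t-w_{t-1}\|^2}{2b^2}+\min\Big\{\Xi,\ \frac92\sqrt{d\,\Xi}\Big\}.$$

**Remark:** The inequality is pathwise, so reactive drift causes no difficulty. The two terms in the minimum produce the two branches of $\mathcal R$. Exact means are unnecessary: a Mahalanobis error of $\gamma\le\theta$ in each $m_t$ adds only $N\gamma^2$. The means can therefore be estimated by log-concave sampling (Lovász and Vempala, 2007).

Clipping the feedback yields Theorem 4.1. Normalizing it yields the next lemma.

**Lemma 4.6.** *Fix $p\in(0,1)$ and set*

$$b^2=\frac{4R^2}{p\theta^2N},\qquad\rho=\frac{36R\sqrt{\min\{d,N\}}}{p^{3/2}\theta^2N},\qquad\mathcal A(v)=\frac{\theta v}{\rho\|v\|},\quad\mathcal A(0)=0 .$$

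*Suppose $\|w_0-o\|\le R$, $\|w_t-w_{t-1}\|\le R/N$ and $\langle v_t,m_t-w_t\rangle\ge0$ for all $t$. Then $\langle v_t,m_t-w_t\rangle>\rho\|v_t\|$ in at most $pN$ rounds.*

**Remark:** Since $R/N\asymp\Delta$, most margins are $O(\sqrt d\,\Delta)$. This uses neither smoothness nor strong convexity.

The lower bounds split the minimizer into a large hidden part and a small part that is constantly renewed. The environment explains every gradient through the small part, and so reveals nothing about the large one. Renewing a vector of norm $r$ once per $d$ rounds costs drift $r/d$ and supplies margin $r/\sqrt d$. Noise lengthens its useful life to about $dn$ rounds, which produces the mixed term. Full proofs are in Appendices C–F.

## 5 Conclusion

We found the minimax tracking radius under minimizer drift for $d\gtrsim\log\kappa$, and a critical drift under unbounded smoothness. The results concern oracle calls. A step of PACE is far more expensive than an SGD step, and we have not optimized constants or run experiments. We leave open the stochastic rate for $d\ll\log\kappa$. We also do not know whether the mixed term is necessary for purely additive noise or for environments fixed in advance.

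## References

- Ball (1997). An elementary introduction to modern convex geometry.
- Borell (1974). Convex measures on locally convex spaces.
- Chen, Ji, Zhang (2025). On the condition number dependency in bilevel optimization. arXiv:2511.22331.
- Cutler, Drusvyatskiy, Harchaoui (2023). Stochastic optimization under distributional drift. JMLR.
- Ghadimi, Wang (2018). Approximation methods for bilevel programming.
- Gong, Hao, Liu (2024a). A nearly optimal single loop algorithm for stochastic bilevel optimization under unbounded smoothness. ICML.
- Gong, Hao, Liu (2024b). An accelerated algorithm for stochastic bilevel optimization under unbounded smoothness. NeurIPS.
- Grünbaum (1960). Partitions of mass-distributions and of convex bodies by hyperplanes.
- Gu, Wu, Yang (2026). An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905.
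- Guille-Escuret, Goujaud, Ibrahim, Mitliagkas (2022). Gradient descent is optimal under lower restricted secant inequality and upper error bound. NeurIPS.
- Hao, Gong, Liu (2024). Bilevel optimization under unbounded smoothness. ICLR.
- Kakade, Seeger, Foster (2005). Worst-case bounds for Gaussian process models. NeurIPS.
- Khodadadian (2026). Stochastic tracking of drifting affine fixed points. arXiv:2610.25699.
- Lan, Nemirovski, Shapiro (2012). Validation analysis of mirror descent stochastic approximation method.
- Levin (1965). On an algorithm for the minimization of convex functions.
- Lovász, Vempala (2007). The geometry of logconcave functions and sampling algorithms.
- Madden, Becker, Dall'Anese (2021). Bounds for the tracking error of first-order online optimization methods. arXiv:2003.02400.
- Moroshko, Vaits, Crammer (2015). Second-order non-stationary online learning for regression. JMLR.
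- Nemirovski, Yudin (1983). Problem Complexity and Method Efficiency in Optimization.
- Newman (1965). Location of the maximum on unimodal surfaces.
- Pan, Yang (2026). Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.
- Sahu, Hogan, Wells (2026). On the provable suboptimality of momentum SGD in nonstationary stochastic optimization. arXiv:2601.12238.
- Tyurin, Pham, Khrulkov, Oseledets (2026). LongTails: automated research in optimization. arXiv:2611.13872.
- Zhang, He, Sra, Jadbabaie (2020). Why gradient clipping accelerates training. ICLR.

## A Comparison Table of Tracking Guarantees

| Work | Queries | Losses | Radius | Lower bound |
|---|---|---|---|---|
| Madden et al. (2021) | exact, old objectives allowed | smooth | $\sqrt\kappa\Delta$ | span methods, $d=\infty$ |
| Cutler et al. (2023); Gong et al. (2024a) | stochastic, current | smooth | (1), up to logarithms | for SGD only |
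| Theorem 4.2 | stochastic, current | $L_1\mathcal R\le c$ | $\mathcal R$ | randomized, $d\gtrsim\log\kappa$ |
| Theorem 4.3 | exact, current | $(L_0,L_1)$-smooth | two phases | deterministic, $d\ge2$ |

## B Properties of Admissible Functions

**Lemma B.1.** *Let $G$ be admissible, $e=y-w$, $\xi=\nabla G(w)$ and $h=\nabla G(y)-\xi$. For every $\rho\ge0$,*

$$\langle h,e\rangle\ge\frac\mu2\|e\|^2+\rho\|h\|-\frac12(L_0+L_1\|\xi\|)\rho^2\exp(L_1\rho).$$

*In particular, if $\xi=0$ and $\langle h,e\rangle\le\rho\|h\|$, then $\|e\|\le\sqrt\kappa\,\rho\exp(L_1\rho/2)$.*

*Proof.* Grönwall's inequality, applied to $L_0+L_1\|\nabla G\|$ along rays from $w$, bounds the Hessian on $B(w,\rho)$ by $H=(L_0+L_1\|\xi\|)\exp(L_1\rho)$. The function $\tilde G=G-\langle\xi,\cdot\rangle$ is minimized at $w$. Choose $u$ with $\|u\|=\rho$ and $\langle h,u\rangle=\rho\|h\|$. Then

$$\tilde G(w)+\tfrac12H\rho^2\ge\tilde G(w+u)\ge\tilde G(y)+\langle h,u-e\rangle\ge\tilde G(w)+\tfrac\mu2\|e\|^2+\rho\|h\|-\langle h,e\rangle.\qquad\square$$

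Write $\operatorname{sh}(x)=\sinh(x)/x$, with $\operatorname{sh}(0)=1$. It is increasing on $[0,\infty)$, where $\operatorname{sh}(x)\ge\max\{1,\ x^2/6,\ \frac12\exp(x/2)\}$.

**Lemma B.2.** *Let $e=y-w\ne0$, $h\in\mathbb R^d$ and $q=h-\mu e$. Each of the following conditions gives an admissible $G$ with minimizer $w$ and $\nabla G(y)=h$:*

*(a) $q\ne0$, $z:=\langle q,e\rangle/\|q\|>0$, and $\|q\|\le(L_0-\mu)z\operatorname{sh}(L_1z)$;*

*(b) $\langle h,e\rangle\ge\mu\|e\|^2+\|h\|^2/L_0$;*

*(c) $\|y\|\ge4\|w\|$ and $h=\frac32\mu y$.*

*In (b) and (c), $G$ can be a quadratic with Hessian between $\mu I$ and $L_0I$.*

*Proof.* For (a), let $\hat q=q/\|q\|$ and $\beta=\|q\|/(z\operatorname{sh}(L_1z))\le L_0-\mu$. Take

$$G(y')=\tfrac\mu2\|y'-w\|^2+\varphi(\langle\hat q,y'-w\rangle),\qquad\varphi'(x)=\beta x\operatorname{sh}(L_1x).$$

It has the required minimizer and gradient. Moreover $0\le\varphi''(x)=\beta\cosh(L_1x)\le\beta+L_1|\varphi'(x)|$. With $x=\langle\hat q,y'-w\rangle$, we have $\|\nabla G(y')\|\ge|\mu x+\varphi'(x)|\ge|\varphi'(x)|$. So $G$ is admissible.

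With $L_1$ replaced by $0$, the construction is quadratic, and (a) becomes $0<\|q\|^2\le(L_0-\mu)\langle q,e\rangle$. In case (b), $\langle q,e\rangle>0$ and

$$(L_0-\mu)\langle q,e\rangle-\|q\|^2=(L_0+\mu)\langle h,e\rangle-\mu L_0\|e\|^2-\|h\|^2\ge0 .$$

In case (c), $q=\mu(y/2+w)\ne0$, $L_0-\mu\ge\mu$, and

$$\mu\langle q,e\rangle-\|q\|^2=\mu^2\big(\tfrac14\|y\|^2-\tfrac12\langle y,w\rangle-2\|w\|^2\big)\ge0.\qquad\square$$

## C Omitted Proofs in Section 4.3

### C.1 Proof of Lemma 4.4

Let $\omega(x)=1-\exp(-x_-^2/2)$. For any $\theta\le1$ and all $x$,

$$\exp\psi(x)\le1+\theta x+2\theta x^2-\omega(x),\qquad\exp\psi(x)\le1+\theta^2-\omega(x). \tag{C.1}$$

For $x\le0$, these follow from $\exp\psi(x)=(1-\omega(x))\exp(\theta x)$, from $\exp(\theta x)\le\min\{1,\,1+\theta x+\theta^2x^2/2\}$, and from $\omega(x)\le|x|$. For $x\ge0$, use $0\le\psi(x)\le\min\{\theta x,\theta^2/2\}$ and $\exp\psi\le1+\psi+\psi^2$.

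Let $v^2=\mathbb ES^2$, which we may assume positive. Moments of log-concave variables are comparable (Borell, 1974), so $\mathbb E|S|\ge4c_0v$ for an absolute $c_0\in(0,1/4]$. If $\theta\le2c_0$, then $\mathbb ES_-=(\mathbb E|S|-\mathbb ES)/2\ge c_0v$. The Paley–Zygmund inequality gives $\Pr(S_-\ge c_0v/2)\ge c_0^2/4$. Hence $\mathbb E\omega(S)\ge c_1\min\{v^2,1\}$ for an absolute $c_1>0$.

Set $\theta=\min\{2c_0,c_1/3\}$. If $v\le1$, the first bound in (C.1) gives

$$\mathbb E\exp\psi(S)\le1+\theta\gamma v+2\theta v^2-c_1v^2\le1+\theta\gamma v-\theta v^2\le1+\gamma^2 .$$

If $v>1$, the second gives $\mathbb E\exp\psi(S)\le1+\theta^2-c_1\le1$. $\square$

### C.2 Proof of Lemma 4.5

Fix the realized vectors $a_t$ and $m_t$. All expectations are over $Z$.

**Step 1: the total weight.** The Gaussian law reweighted by $\Lambda_{t-1}$ is log-concave. Under it, the affine image $\langle a_t,m_t-u_t\rangle$ is log-concave and centered. Lemma 4.4 gives $\mathbb E\Lambda_t\le\mathbb E\Lambda_{t-1}$, so $\mathbb E\Lambda_N\le1$.

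**Step 2: the weight near $w$.** The value of $Z$ that produces the path $w$ in (2) is $\bar Z_0=(w_0-o)/b$, $\bar Z_t=\sqrt N(w_t-w_{t-1})/b$. Put $x_t=\langle a_t,m_t-w_t\rangle$ and $X_t=\langle a_t,u_t-o\rangle$. Then $X$ is linear in $Z$. Let $\Sigma$ be its covariance matrix. Shifting the Gaussian by $\bar Z$ gives

$$\mathbb E\Lambda_N=\exp(-\tfrac12\|\bar Z\|^2)\ \mathbb E\exp\Big(-\langle\bar Z,Z\rangle+\sum_t\psi(x_t-X_t)\Big).$$

Use $\psi(x_t-X_t)\ge\psi(x_t)-\psi'(x_t)X_t-X_t^2/2$. Averaging over $\pm Z$ turns the linear terms into a hyperbolic cosine, which is at least one. Since $\mathbb E\exp(-\|X\|^2/2)=\det(I+\Sigma)^{-1/2}$, Step 1 yields

$$\sum_t\psi(x_t)\le\tfrac12\|\bar Z\|^2+\tfrac12\log\det(I+\Sigma).$$

**Step 3: the determinant.** We have $\log\det(I+\Sigma)\le\operatorname{tr}\Sigma\le2\Xi$. For the other bound, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$.

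For an integer $J\ge1$, split the rounds into at most $J$ consecutive blocks of length at most $\lceil N/J\rceil$. Let $t'$ be the first round of the block containing $t$, and put $X'_t=\langle a_t,u_{t'}-o\rangle$. The vector $X'$ lies in a fixed subspace of dimension at most $Jd$. Since $t-t'\le N/J$, we have $\mathbb E\|X-X'\|^2\le\Xi/J$. The leading eigenspaces minimize mean squared distance among subspaces of a given dimension, so

$$\sum_{i>Jd}\lambda_i\le\Xi/J .$$

For $i\ge2d$, take $J=\lfloor i/(2d)\rfloor\ge i/(4d)$ to get $(i/2)\lambda_i\le4d\,\Xi/i$. For $i<2d$, use $\lambda_i\le2\Xi/i$. In both cases $\lambda_i\le8d\,\Xi/i^2$. Therefore

$$\log\det(I+\Sigma)\le\int_0^\infty\log\Big(1+\frac{8d\,\Xi}{x^2}\Big)dx=\pi\sqrt{8d\,\Xi}\le9\sqrt{d\,\Xi}.\qquad\square$$

### C.3 Proof of Lemma 4.6

Every term on the left of Lemma 4.5 is nonnegative, and each round being counted contributes $\theta^2/2$. The first term on the right is at most $R^2/b^2=p\theta^2N/4$. Also $\Xi\le4R^2/(p\rho^2)$. If $N\le d$, this gives $\Xi\le p\theta^2N/4$. If $d\le N$, it gives $\frac92\sqrt{d\,\Xi}\le p\theta^2N/4$. So at most $pN$ rounds are counted. $\square$

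## D Proof of Theorem 4.1

Let $\varepsilon=1/3000$ and set

$$\begin{gathered}\lambda=\frac{\varepsilon\theta}{n\mu R^2},\qquad\bar L=2L_0+\frac{\mu n(1+32L_1^2R^2)}\varepsilon,\qquad M^2=\frac{2\theta\bar L}\lambda,\\ \Gamma=\theta\lambda\mu R^2N=\frac{\varepsilon\theta^2N}n,\qquad b^2=\frac{R^2}{\varepsilon\Gamma},\qquad\mathcal A(v)=\lambda\min\Big\{1,\frac M{\|v\|}\Big\}v .\end{gathered}\tag{D.1}$$

Then $L_1M/\bar L\le1/4$ and $\bar\kappa:=\bar L/\mu\le32\kappa_R/\varepsilon$. By (3), $N\ge R/(8\Delta)$.

**Step 1: reduction to one period.** Number the rounds of a period from $1$ to $N$, and suppose $\|o-y_0^*\|\le R$. Throughout the period, $\|y_t^*-o\|\le5R/4$, and so $\|y_t-y_t^*\|\le4R$. If

$$\frac1N\sum_t\|y_t-y_t^*\|\le R/2, \tag{D.2}$$

then the next center is within $R/2+N\Delta\le R$ of $y_N^*$. By induction and a union bound, it suffices to prove (D.2) with conditional probability at least $1-\delta/T$.

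**Step 2: the signal in one round.** In non-regular rounds, redefine $\xi_t=0$. Regularity is $\mathcal F_t$-measurable, so Assumption 3.3 still holds. Dropping the index $t$, write

$$\chi=\min\{1,M/\|v\|\},\quad\bar v=\chi v,\quad r=\langle v-\xi,m-y^*\rangle,\quad z=\langle\xi,y-y^*\rangle .$$

Then $\langle a,m-y^*\rangle=\lambda\chi(r+z)$. We claim

$$r\ge\frac\mu2\|y-y^*\|^2,\qquad\bar L\chi r\ge\frac14\|\bar v\|^2-\|\xi\|^2. \tag{D.3}$$

In a regular round, the first inequality is Lemma B.1 with $\rho=0$. For the second, take $\rho=\|\bar v\|/\bar L$. Then $L_1\rho\le1/4$ and $\exp(L_1\rho)\le4/3$, so Lemma B.1 gives $r\ge\rho\|v\|-\frac76\rho\|\xi\|-\frac23L_0\rho^2$. Hence

$$\bar L\chi r\ge\tfrac23\|\bar v\|^2-\tfrac76\|\bar v\|\|\xi\|\ge\tfrac14\|\bar v\|^2-\|\xi\|^2 .$$

In a non-regular round, $\|m-o\|>2R$, so

$$r=\tfrac\mu2\big(\|m-o\|^2+\|m-y^*\|^2-\|y^*-o\|^2\big)\ge\tfrac\mu2\|m-y^*\|^2\ge\tfrac\mu2\|y-y^*\|^2 .$$

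Also $r\ge\frac38\mu\|m-o\|^2=\frac3{8\mu}\|v\|^2$. This proves (D.3).

**Step 3: the score in one round.** Define

$$p=\min\{\lambda\chi r,\tfrac\theta2\},\qquad k=\frac{\lambda\mu}2\|y-y^*\|^2,\qquad q=\frac{\lambda\|\bar v\|^2}{4\bar L},\qquad\zeta=\frac{\lambda\|\xi\|^2}{\bar L}.$$

Both $k$ and $q$ are at most $\theta/2$, and $q=\theta/2$ when $\chi<1$. By (D.3), $q\le p+\zeta$. Moreover $k\le p$ if $\chi=1$, and $k\le q$ otherwise. Thus $p\ge(k+q)/2-\zeta$.

By monotonicity and the quadratic lower bound on $\psi$,

$$\psi(\lambda\chi(r+z))\ge\psi(p+\lambda\chi z)\ge\tfrac\theta2p+\theta\lambda\chi z-\lambda^2z^2 .$$

The clipping bias satisfies

$$\theta\lambda(1-\chi)|z|\le\tfrac{\theta^2}{16}\mathbb I\{\chi<1\}+4\lambda^2z^2\le\tfrac\theta8q+4\lambda^2z^2 .$$

Combining these with $|z|\le4R\|\xi\|$ and $\bar L\ge\mu n/\varepsilon$ gives

$$\psi(\langle a,m-y^*\rangle)\ge\frac\theta4k+\frac\theta8q+\theta\lambda z-\frac{81\varepsilon\theta\lambda}{n\mu}\|\xi\|^2. \tag{D.4}$$

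**Step 4: concentration.** This step is trivial if $\sigma=0$. Otherwise let $\ell'=\log(2T/\delta)\le2\ell$. We use the following bound of Lan et al. (2012). If martingale differences satisfy $\mathbb E[\exp(z_t^2/s^2)\mid\mathcal F_t]\le\exp(1)$, then $\Pr(\sum_{t\le N}z_t<-s\sqrt{3N\ell'})\le\exp(-\ell')$.

Apply it with $s=4R\sigma$, and apply Markov's inequality to $\exp(\sum_t\|\xi_t\|^2/\sigma^2)$. With probability at least $1-\delta/T$,

$$\sum_tz_t\ge-4R\sigma\sqrt{3N\ell'}\ge-\varepsilon\mu R^2N,\qquad\sum_t\|\xi_t\|^2\le\sigma^2(N+\ell')\le n\mu^2R^2N .$$

The last inequality in each chain uses the first term of (3). With $Q=\sum_tq_t$, summing (D.4) gives

$$\sum_t\psi(\langle a_t,m_t-y_t^*\rangle)\ge\frac\theta4\sum_tk_t+\frac\theta8Q-82\varepsilon\Gamma. \tag{D.5}$$

**Step 5: applying Lemma 4.5.** Take $w_t=y_t^*$. The first term of that lemma is at most $R^2/b^2=\varepsilon\Gamma$. Furthermore,

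$$\Xi=\frac{4\bar\kappa Q}{\varepsilon\theta N},\qquad\frac92\sqrt{d\,\Xi}\le\frac\theta8Q+\frac{162\,d\bar\kappa}{\varepsilon\theta^2N}.$$

By (3), either $N\ge32\bar\kappa/(\varepsilon\theta^2)$ or $N^2\ge162\,d\bar\kappa n/(\varepsilon^3\theta^4)$. In both cases the minimum in Lemma 4.5 is at most $\theta Q/8+\varepsilon\Gamma$. Comparing with (D.5) gives $\frac\theta4\sum_tk_t\le84\varepsilon\Gamma$, that is,

$$\frac1N\sum_t\|y_t-y_t^*\|^2\le672\varepsilon R^2\le R^2/4 .$$

This implies (D.2). $\square$

## E Proof of Theorem 4.2

### E.1 The Upper Bound

Take $R=B\mathcal R$ for an absolute $B\ge1$, and suppose $L_1R\le1$. Then $\kappa_R\le3\max\{\kappa,n\}$, so

$$\min\{\kappa_R,\sqrt{\kappa_Rdn}\}\le3n+3\min\{\kappa,\sqrt{\kappa dn}\}.$$

The definition of $\mathcal R$ and the bound $\sqrt n\le1+\sigma/(\mu R)$ give

$$\frac{\sigma^2\ell}{\mu^2R^2}\le\frac{\mathcal R}\Delta,\qquad n\le\frac{3\mathcal R}\Delta,\qquad\min\{\kappa,\sqrt{\kappa dn}\}\le\frac{2\mathcal R}\Delta .$$

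Thus (3) holds for $B$ large enough, and Theorem 4.1 proves (i).

For (ii), note first that $R^\star\ge\Delta$, because $y_1^*$ can be placed opposite to $y_1$. We bound the two terms of $\mathcal R$ separately.

### E.2 The Cube-Root Term

This is the classical multiple-testing argument. Let $m=\lfloor(\sigma^2\ell/(17\mu^2\Delta^2))^{1/3}\rfloor$. If $m=0$, the bound $R^\star\ge\Delta$ suffices. Otherwise use

$$G_t(y)=\tfrac\mu2\|y-y_t^*\|^2+\langle\xi_t,y\rangle,\qquad\xi_t\sim\mathcal N(0,\sigma^2/4)\,\mathbf 1_1 .$$

Under $P_0$, let $y_t^*=0$. For $1\le j\le J=\lfloor T/(2m)\rfloor$, let $t_j=(2j-1)m$, and under $P_j$ let $y_t^*=(m-|t-t_j|)_+\Delta\mathbf 1_1$. The condition on $T$ ensures $J\ge4\sqrt T$.

Suppose an algorithm achieves a radius below $m\Delta/2$. Let $E_j$ be the event that $j$ is the only index with $\|y_{t_j}\|>m\Delta/2$. These events are disjoint, $P_j(E_j)\ge1/2$, and $\sum_jP_0(E_j)\le\delta$. So some $j$ has $P_0(E_j)\le\delta/J$.

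The likelihood ratio of $P_j$ to $P_0$ has second moment at most $\exp(8\mu^2m^3\Delta^2/\sigma^2)\le\exp(8\ell/17)$ under $P_0$. By Cauchy–Schwarz,

$$\tfrac14\le\exp(8\ell/17)\,\delta/J\le\tfrac14\exp(8\ell/17-\ell/2),$$

a contradiction. Hence $R^\star\ge m\Delta/2$.

### E.3 The Dimension-Dependent Term

We may assume $\kappa$ exceeds an absolute constant, since otherwise $R^\star\ge\Delta$ suffices. Set $K=220$ and

$$k=\Big\lfloor\min\Big\{\frac d3,\frac\kappa{K^2}\Big\}\Big\rfloor,\qquad\nu=\max\Big\{1,\min\Big\{\frac\kappa{K^2k},\frac\sigma{\mu\Delta\sqrt{\kappa k}}\Big\}\Big\},\qquad R=\frac{\Delta\sqrt{\kappa k\nu}}{1024K}.$$

Then $k\ge512\log(36\kappa)$. Either $k\asymp\kappa$ or $k\asymp d$, and in both cases $R$ is within absolute factors of the second term of $\mathcal R$. Let $T_0=\lceil4R/\Delta\rceil\le\min\{\kappa,T\}$. We force error at least $R/2$ in round $T_0$ with probability at least $3/4$. Put

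$$s=K\sqrt{\nu k/\kappa}\le1,\qquad\tau=\sqrt{\kappa/k},\qquad m=\lfloor k\nu/128\rfloor\ge k\nu/256 .$$

Note that $\tau s=K\sqrt\nu$ and $K/s\le\sqrt\kappa$.

**Step 1: the trajectory.** Fix orthogonal $k$-dimensional subspaces $V_0,V_1,V_2$. Draw $U$ uniformly from the unit sphere of $V_0$. Independently for $j\ge1$, draw $W_j$ uniformly from the sphere of radius $s$, in $V_1$ for odd $j$ and in $V_2$ for even $j$. Let $W_0=0$.

Phase $j$ consists of the rounds $t=(j-1)m+i$ with $1\le i\le m$. Define

$$w_t=U+W_j+\Big(1-\frac im\Big)W_{j-1}+\frac imW_{j+1},\qquad R_t=\frac{tR}{T_0},\qquad y_t^*=R_tw_t .$$

The formula at $i=0$ agrees with the end of the previous phase. So $\|w_t\|\le2$ and $\|w_t-w_{t-1}\|\le2s/m$. The drift is therefore at most $2R/T_0+2Rs/m\le\Delta$. After round $T_0$ the minimizer stays fixed.

**Step 2: an ideal reply process.** In round $t$ of phase $j$, write $y=y_t/R_t$, $e=y-w_t$ and $W=W_j$. Let $P$ project onto the subspace containing $W$, and let $x=Pe=Py-W$. The reply is $\mu R_tY$, where $Y$ is defined as follows.

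- (a) If $\|y\|\ge8$, then $Y=\frac32y$.
- (b) If $\|y\|<8$ and $\|Py\|\ge2s$, then $Y=\frac Ks\frac{Py}{\|Py\|}$.
- (c) In the remaining case, if $\nu=1$, then $Y=Z$, where $Z\sim\mathcal N(0,\tau^2P)$ is conditioned on $\langle Z,x\rangle\ge\tau\|x\|$.
- (d) In the remaining case, if $\nu>1$, then $Y=-KW/s^2+Z$, where $Z\sim\mathcal N(0,\tau^2P)$.

The conditioning event in (c) has probability at least $1/7$. The mean in (d) has norm $\tau/\sqrt\nu$. In both cases the likelihood ratio of $Y$ to $\mathcal N(0,\tau^2P)$ has second moment at most $\exp(2/\nu)$ under that Gaussian.

**Step 3: bad rounds are rare.** Call a round *bad* if one of the following holds.

- (B1) $\|y\|<8$ and $\langle U,y\rangle>1/2$.
- (B2) $\|Py\|<2s$ and $\langle W,y\rangle>s^2/2$.
- (B3) Case (c) or (d) applies and $\|Z\|>2\sqrt\kappa$.

A uniform unit vector in $\mathbb R^k$ has inner product at least $\alpha\ge0$ with a fixed unit vector with probability at most $\exp(-k\alpha^2/2)$ (Ball, 1997). The ideal replies are independent of $U$, so (B1) has probability at most $\exp(-k/512)$.

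For (B2), note that $W_j$ is independent of all replies before phase $j$. Compare with the process that replaces the replies (c) and (d) of this phase by $\mathcal N(0,\tau^2P)$. There $y$ is independent of $W$, so (B2) has probability at most $\exp(-k/32)$. By successive conditioning, the likelihood ratio between the two processes has second moment at most $\exp(2m/\nu)\le\exp(k/64)$. By Cauchy–Schwarz, (B2) has probability at most $\exp(-k/128)$ in the ideal process.

Gaussian concentration bounds the probability of (B3) by $7\exp(-k/2)$. Hence a bad round occurs by time $T_0$ with probability at most $9\kappa\exp(-k/512)\le1/4$. Whenever (B1) fails, $\|e\|\ge1/2$.

**Step 4: realizing the replies.** Work in normalized units, where $\mu=1$ and $L_0=\kappa$. Consider a round that is not bad. In case (a), apply Lemma B.2(c).

In the other cases $\|e\|\le10$. Set $\xi=\langle Z,e\rangle e/\|e\|^2$ in case (d), and $\xi=0$ otherwise. Let $h=Y-\xi$. Then $\|h\|\le3\sqrt\kappa$, because in case (d) the vector $Z-\xi$ is a projection of $Z$. In cases (c) and (d), the failure of (B2) gives $-\langle W,x\rangle\ge s^2/2$, and hence $\|x\|\ge s/2$. Therefore:

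- in case (b), $\langle h,e\rangle\ge K$;
- in case (c), $\langle h,e\rangle\ge\tau\|x\|\ge K/2$;
- in case (d), $\langle h,e\rangle=-K\langle W,x\rangle/s^2\ge K/2$.

Since $K/2=110\ge\|e\|^2+\|h\|^2/\kappa$, Lemma B.2(b) provides an admissible quadratic with minimizer $w_t$ and gradient $h$ at $y$. Adding $\langle\xi,\cdot\rangle$ gives a sample $\tilde G$ with $\nabla\tilde G(y)=Y$ and $\nabla\tilde G(w_t)=\xi$. In a bad round, use $\tilde G=\frac12\|\cdot-w_t\|^2$ instead. The actual sample is $G_t=\mu R_t^2\,\tilde G(\cdot/R_t)$.

It remains to check Assumption 3.3. Events (B1) and (B2) are determined before $Z$ is drawn. The noise can be nonzero only in case (d) when both fail, and there it equals

$$\mu R_t\,\mathbb I\{\|Z\|\le2\sqrt\kappa\}\,\frac{\langle Z,x\rangle}{\|e\|^2}\,e .$$

This is odd in $Z$, so it has mean zero. Since $\|x\|\le3s$ and $\|e\|\ge1/2$, its norm is at most the absolute value of a centered Gaussian with standard deviation at most

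$$6\mu R\tau s=\tfrac6{1024}\,\mu\Delta\nu\sqrt{\kappa k}\le\sigma/2 .$$

So Assumption 3.3 holds, and the environment is valid.

The real and ideal processes coincide until the first bad round. With probability at least $3/4$ there is none, and then $\|y_{T_0}-y_{T_0}^*\|\ge R/2$. $\square$

## F Proof of Theorem 4.3

### F.1 Upper Bounds

Run PACE with the parameters of Lemma 4.6, $p=1/16$ and $R\ge4\Delta$. Then

$$\rho\le\bar\rho:=C_1\Delta\sqrt{\min\{d,R/\Delta\}}$$

for an absolute $C_1\ge1$. Suppose that

$$\sqrt\kappa\,\bar\rho\exp(L_1\bar\rho/2)\le R/4. \tag{F.1}$$

Consider a period with $\|o-y_0^*\|\le R$. All margins are nonnegative, and a non-regular round has margin at least $3R/4>\rho$. By Lemma 4.6, all but $N/16$ rounds are regular with margin at most $\rho$. By Lemma B.1 and (F.1), those rounds have error at most $R/4$. The others have error at most $4R$. So (D.2) holds, and Step 1 of Appendix D gives error at most $4R$ in every round.

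The choice $R=4C_1\sqrt{\kappa d}\,\Delta\exp(C_1L_1\sqrt d\,\Delta/2)$ always satisfies (F.1). This proves the upper bound in (ii), and in (i) when $d\le\kappa$.

The choice $R=64C_1^2\kappa\Delta$ gives $\bar\rho\le8C_1^2\sqrt\kappa\Delta$ and $\sqrt\kappa\bar\rho\le R/8$. It satisfies (F.1) when $L_1\sqrt\kappa\Delta\le c$, which completes the upper bound in (i).

### F.2 Lower Bounds

We use a resisting oracle in the sense of Nemirovski and Yudin (1983). Let $k=d-1$ and $j_t=\min\{t,k\}$. We show that $R^\star_{\det}\ge T\Delta/2$ whenever

$$2^{16}t^2\le\kappa j_t\operatorname{sh}\big(L_1\Delta\sqrt{j_t}/32\big)\quad\text{for all }1\le t\le T. \tag{F.2}$$

**Step 1: the replies.** Let $i_t\in\{1,\dots,k\}$ be congruent to $t$ modulo $k$. Let $\epsilon_t$ be the sign of coordinate $i_t$ of $y_t$, taken as $+1$ at zero. Put

$$\rho_t=\Delta\sqrt{j_t}/8,\qquad H_t=50\mu t^2\Delta^2/\rho_t .$$

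Reply $h_t=\frac32\mu y_t$ if $\|y_t\|\ge4t\Delta$, and $h_t=\epsilon_tH_t\mathbf 1_{i_t}$ otherwise. This fixes the first $T$ queries of a deterministic algorithm.

**Step 2: two trajectories.** For real $x\ge0$, define

$$w^\pm(x)=\pm\frac{x\Delta}2\mathbf 1_d-\sum_{t\le T}\epsilon_t\rho_t\Big(1-\frac{2|x-t|}{j_t}\Big)_+\mathbf 1_{i_t}.$$

Both start at $0$. Tents in the same coordinate have disjoint interiors, and tent $t$ has squared slope $\Delta^2/(16j_t)$.

At any $x$, at most $k$ tents with $t\ge k$ are active. The active tents with $t<k$ have indices in $[t_0,3t_0)$, where $t_0$ is the smallest of them. So the sum of $1/j_t$ over active tents is at most $3$. The squared speed is at most $\Delta^2/4+3\Delta^2/16\le\Delta^2$. Thus both paths satisfy Assumption 3.2, and $\|w^\pm(t)\|\le t\Delta$.

**Step 3: both explain the replies.** Far queries are covered by Lemma B.2(c). For any other query, $e=y_t-w^\pm(t)$ satisfies $\|e\|\le5t\Delta$ and $\langle h_t,e\rangle\ge H_t\rho_t$. Hence $q=h_t-\mu e$ has $\langle q,e\rangle\ge H_t\rho_t/2$ and $\|q\|\le2H_t$. In particular $\langle q,e\rangle/\|q\|\ge\rho_t/4$. Since $L_0-\mu\ge L_0/2$, Lemma B.2(a) applies if

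$$2H_t\le\tfrac18L_0\rho_t\operatorname{sh}(L_1\rho_t/4),$$

and this follows from (F.2).

We obtain two admissible sequences with the same replies. Their minimizers in round $T$ are $T\Delta$ apart, so the error on one of them is at least $T\Delta/2$.

**Step 4: choosing $T$.** Condition (F.2) always holds for $T=\lfloor\min\{2^{-16}\kappa,\,2^{-8}\sqrt{\kappa k}\}\rfloor$. Together with $R^\star_{\det}\ge\Delta$, this proves (i).

For (ii), suppose $\kappa L_1^2\Delta^2\ge6\cdot2^{26}$. The bound $\operatorname{sh}(x)\ge x^2/6$ gives the inequality in (F.2) for every $t\le k$. For $t\ge k$, it holds as long as

$$t\le2^{-8}\sqrt{\kappa k\operatorname{sh}\big(L_1\Delta\sqrt k/32\big)}.$$

Taking $T$ to be the integer part of this bound, and using $\operatorname{sh}(x)\ge\frac12\exp(x/2)$ and $k\ge d/2$, proves (ii). $\square$
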